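\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmarginratio=1:1,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\He}{\mathit{He}}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}

\begin{document}

\title[Order barriers for duality-based error estimates]{Order barriers for duality-based \textit{a posteriori} error estimates in optimal investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picarelli and Reisinger enclose the value of an optimal investment problem between a primal and a dual Markov chain approximation, up to a remainder of order $h^{(M-1)/2M}$. Here $h$ is the time step and $M$ is the number of Gau\ss--Hermite nodes. They leave open what better time stepping can achieve. We study the worst case of the remainder over utility functions, for one stock and constant coefficients, with exact time stepping and no spatial grid.

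With portfolio constraints, the order cannot exceed one. For every positive $M$-point rule with mean $0$, variance $1$ and fourth moment at most $3$, there is a market in which the primal scheme overshoots the value by $ch/M^3$. In one fixed market with a leverage bound, and for utilities close to the logarithm, the worst case for Gau\ss--Hermite rules lies between $ch/M$ and $Ch^{1-1/M}/M$. There the enclosure can miss the value, on either side, by any multiple of its own width. Without constraints or frictions the barrier disappears: the optimal Gau\ss--Hermite exponent is $\lfloor M/2\rfloor$, up to an arbitrarily small loss in the upper bound. The utilities in the lower bounds depend on $h$ and belong to a fixed class.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the limits of \textit{a posteriori} error control for Markov chain approximations of utility maximization problems. Such approximations freeze the control over steps of length $h$, apply a time-stepping formula to the wealth equation, and replace the Gaussian increment by a quadrature rule. General error bounds go back to Krylov \cite{K00}; see also \cite{BJ07,DJ13}. The probabilistic analysis in \cite{PRprob} separates the three approximations. It gives a one-sided bound that improves with the number $M$ of Gau\ss--Hermite nodes. The other side contains the cost of freezing the control, estimated in \cite{JPR}.

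For the investment model of \cite{CL}, Picarelli and Reisinger \cite{PR} make the second side computable by also solving a dual problem. Let $v$ be the value, $V$ the primal approximation and $G$ the numerical duality gap. If the utility and its conjugate have Lipschitz constants $L$ and $\widetilde L$, then \cite[Theorem 4.1]{PR} states that
\begin{equation}\label{eq:PR}
-LC(1+x^{2M})\,h^{\frac{M-1}{2M}}\le v-V\le G+\widetilde LC(1+I^{2M})\,h^{\frac{M-1}{2M}},
\end{equation}
where $x$ is the initial wealth and $I$ is the dual minimizer. Thus $v$ lies in the computable interval $[V,V+G]$ up to an \textit{a priori} remainder. Sections 5 and 6 of \cite{PR} suggest that higher order time stepping, combined with a larger $M$, might raise the order.

For the remainder there is good reason to expect this. Freezing the controls only lowers the primal value and raises the dual one, so its cost is already contained in $G$. If time stepping is exact, the remainder is due to quadrature alone, and it is $O(h^{M-1})$ when the value functions have $2M$ bounded derivatives in the logarithm of the state. A remainder of order greater than one would be negligible next to the first order gaps observed in \cite{PR}.

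Our main contribution is to show that constraints rule this out, and to find the optimal exponent when there are none. The constants in \eqref{eq:PR} are uniform over classes of utilities, and we study the remainder in the same sense. For one stock, constant coefficients and exact time stepping, put
\[
\mathcal E=\sup_{U}\sup_{x>0}\max\{V-v,\ v-V-G\}.
\]
Here $U$ ranges over the smooth utilities for which $xU'(x)$ and the relative risk aversion both lie in $[\frac12,\frac32]$. We prove the following for small $h$.
\begin{enumerate}
\item For every positive $M$-point rule with mean $0$, variance $1$ and fourth moment at most $3$, there is a constrained market with $\mathcal E\ge ch/M^3$. The constant $c$ and the bounds on the market data are absolute. The conclusion extends to time stepping of weak order greater than one, in the sense of \eqref{eq:stepping} below (Theorem \ref{thm:every}).
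\item In one fixed market with a leverage bound, the Gau\ss--Hermite rules satisfy
\[
ch/M\le\mathcal E\le Ch^{1-1/M}/M,
\]
uniformly in $M$. The interval $[V,V+G]$ can miss $v$ on either side by any multiple of $G$ (Proposition \ref{prop:upper} and Theorem \ref{thm:gap}). In this market, neither exponent in \eqref{eq:PR} can be raised above one (Corollary \ref{cor:lip}).
\item In the Merton market, the Gau\ss--Hermite rules satisfy $ch^{\lfloor M/2\rfloor}\le\mathcal E\le Ch^{\lfloor M/2\rfloor-\theta}$ for every $\theta>0$, with constants that depend on $M$. The upper bound also holds for nonsmooth concave utilities with bounded $xU'(x)$ (Theorem \ref{thm:merton}).
\end{enumerate}
The utilities in the lower bounds depend on $h$. We make no claim about the rate for a single fixed utility.

The second result comes from the wagon-wheel effect. We add a rapid oscillation to the logarithmic utility. At a suitable frequency, the sampled phase of the oscillation moves in the direction opposite to the noise. A leverage bound allows hedging in one direction only, so the discrete investor hedges the part of the oscillation that the continuous investor cannot. The dual chain sees the same reversal. The two schemes therefore agree with each other while both are wrong.

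Oscillating test functions are a classical source of lower bounds for quadrature. Kazashi, Suzuki and Goda \cite{KSG} use the $M^{-1/2}$ spacing of the Hermite zeros to obtain sharp bounds for a single integral, and the factor $1/M$ above has the same origin. Javeed and Milz \cite{JM} give a lower bound for finitely supported laws in a multidimensional problem with one step and no control. The connection between Diophantine approximation and rates in the central limit theorem is developed by Bobkov \cite{Bob}, and for walks on the circle by Hensley and Su \cite{HS}. Our third result follows this approach and adds the linear independence of the positive Hermite zeros. We know of no earlier lower bound for the remainder in \eqref{eq:PR} once the time-stepping error is removed.

Section \ref{sec:setting} fixes the model. Section \ref{sec:scheme} defines the schemes and bounds the remainder from above. Section \ref{sec:lower} contains the lower bounds for constrained problems, and Section \ref{sec:merton} treats the Merton problem. Section \ref{sec:concl} concludes. Appendix \ref{app} proves two facts about Hermite zeros.

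\section{Main assumptions and preliminary results}\label{sec:setting}

Fix $T>0$ and a scalar Brownian motion $B$. We take the model of \cite{CL,PR} with one stock and constant coefficients. After discounting and rescaling the control, the interest rate is $0$ and the volatility is $1$. The wealth $X$ and the dual state $Y$ satisfy
\begin{align*}
\dd\log X_t&=m(\alpha_t)\,\dd t+\alpha_t\,\dd B_t,& m(a)&=ba+g(a)-\tfrac12a^2,\\
-\dd\log Y_t&=\widetilde m(\nu_t)\,\dd t+(b+\nu_t)\,\dd B_t,& \widetilde m(\gamma)&=\widetilde g(\gamma)+\tfrac12(b+\gamma)^2,
\end{align*}
where $\widetilde g(\gamma)=\sup_{a\in A}\{g(a)-a\gamma\}$. The controls $\alpha$ and $\nu$ are progressively measurable, almost surely square integrable in time, and take values in $A$ and $\Gamma$. We work under one of two assumptions.
\begin{itemize}
\item[\bf(A1)] $A$ and $\Gamma$ are compact intervals containing $0$, and $g$ is concave and Lipschitz with $g(0)=0$.
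\item[\bf(A2)] $A=\R$, $\Gamma=\{0\}$, $g=0$ and $b\ne0$. This is the Merton market.
\end{itemize}

A utility is a concave nondecreasing function $U:(0,\infty)\to\R$. Its conjugate is $\widetilde U(y)=\sup_{x>0}\{U(x)-xy\}$. We write $u(z)=U(e^z)$ and $\widetilde u(w)=\widetilde U(e^{-w})$. Let $\mathcal L$ be the class of utilities with $xU'(x)\le2$ almost everywhere. For $0<\delta\le\frac12$, let $\cU_\delta\subset\mathcal L$ consist of the smooth utilities with
\[
|xU'(x)-1|\le\delta,\qquad |R(x)-1|\le\delta,\qquad\text{where }R(x)=-xU''(x)/U'(x).
\]
Note that $u'=xU'$ and $u''=(1-R)u'$.

The value functions are
\[
v(t,x)=\sup_\alpha\E_{t,x}[U(X_T)],\qquad \widetilde v(t,y)=\inf_\nu\E_{t,y}[\widetilde U(Y_T)],
\]
and we omit $t$ when $t=0$. Since $XY$ is a supermartingale,
\begin{equation}\label{eq:weak}
v(x)\le\widetilde v(y)+xy\qquad\text{for all }x,y>0.
\end{equation}
Our examples are built from the following perturbations of the logarithm.

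\begin{lem}\label{lem:pert}
Let $f$ be smooth and periodic with $|f|,|f'|,|f''|\le2$. Let $0<\eta\le\frac18$ and $0<\epsilon\le1$, and set $u(z)=z+\eta\epsilon^2f(z/\epsilon)$. Then $U\in\cU_{3\eta}$, and with an absolute constant $C$,
\begin{equation}\label{eq:conj}
\widetilde u(w)+1\le w+\epsilon^2\Big(\eta f(w/\epsilon)+\tfrac12\eta^2f'(w/\epsilon)^2+C\eta^3\Big).
\end{equation}
\end{lem}

\begin{proof}
We have $|u'-1|\le2\eta$ and $|u''|\le2\eta$, which gives the first claim. Substituting $z=w+\epsilon s$ in $\widetilde u(w)=\sup_z\{u(z)-e^{z-w}\}$ yields
\[
\widetilde u(w)+1=w+\epsilon^2\sup_s\Big\{\eta f(w/\epsilon+s)-\epsilon^{-2}(e^{\epsilon s}-1-\epsilon s)\Big\}.
\]
A maximizer satisfies $|e^{\epsilon s}-1|\le2\eta\epsilon$, so $|s|\le3\eta$. For such $s$ the expression in braces equals $\eta f+\eta f's-\frac12s^2+O(\eta^3)$, with $f$ and $f'$ evaluated at $w/\epsilon$. Maximizing the quadratic gives \eqref{eq:conj}.
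\end{proof}

\section{The numerical scheme}\label{sec:scheme}

\subsection{The primal and dual chains}
A \emph{rule} is a random variable $\zeta$ with
\[
\E\zeta=0,\qquad \E\zeta^2=1,\qquad \E\zeta^4\le3.
\]
It follows that $\E|\zeta|\ge1/\sqrt3$ and $\E|\zeta|^3\le\sqrt3$. Write $\varphi(\omega)=\E e^{i\omega\zeta}$. An \emph{$M$-point rule} takes at most $M$ values $\xi_j$, with probabilities $\lambda_j$. A standard normal variable $Z$ is also a rule.

The Gau\ss--Hermite rule with $M\ge2$ points has as nodes the zeros of the monic Hermite polynomial $\He_M$ associated with $Z$. Its error formula (see \cite{Hil}) is
\begin{equation}\label{eq:GH}
\E f(Z)-\E f(\zeta)=\frac{M!}{(2M)!}f^{(2M)}(\xi)\quad\text{for some }\xi\in\R,
\end{equation}
valid for smooth $f$ of at most exponential growth. In particular, $\E\zeta^6\le15$ and $\E e^{s\zeta}\le e^{s^2/2}$.

Let $h=T/N$, and let $\zeta_0,\dots,\zeta_{N-1}$ be independent copies of $\zeta$. The chains with \emph{exact time stepping} are
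\begin{equation}\label{eq:chains}
\begin{aligned}
\log\widehat X_{n+1}&=\log\widehat X_n+m(a_n)h+a_n\sqrt h\,\zeta_n,&\widehat X_0&=x,\\
-\log\widehat Y_{n+1}&=-\log\widehat Y_n+\widetilde m(\gamma_n)h+(b+\gamma_n)\sqrt h\,\zeta_n,&\widehat Y_0&=y,
\end{aligned}
\end{equation}
where $a_n\in A$ and $\gamma_n\in\Gamma$ are functions of $\zeta_0,\dots,\zeta_{n-1}$. These are the chains of \cite{PR}, with the Euler step replaced by the solution formula for a constant control. Define
\[
V(x)=\sup_a\E U(\widehat X_N),\qquad \widetilde V(y)=\inf_\gamma\E\widetilde U(\widehat Y_N),\qquad G(x)=\inf_{y>0}\{\widetilde V(y)+xy\}-V(x).
\]

For $\zeta=Z$ the chains are $X$ and $Y$ under piecewise constant controls. By \eqref{eq:weak},
\begin{equation}\label{eq:gauss}
V(x)\le v(x)\le\widetilde V(y)+xy\qquad\text{if }\zeta=Z.
\end{equation}
For a Gau\ss--Hermite rule we still have $G\ge0$. Indeed, $\widehat X\widehat Y$ is a supermartingale, because $\E e^{s\zeta}\le e^{s^2/2}$ and
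\[
m(a)-\widetilde m(\gamma)+\tfrac12(a-b-\gamma)^2=g(a)-a\gamma-\widetilde g(\gamma)\le0.
\]

\subsection{An \textit{a priori} bound for the remainder}
The next result is the benchmark for our lower bounds. Its proof is the mollification argument of \cite{K00,PRprob}, with a band-limited kernel to keep track of $M$.

\begin{prop}\label{prop:upper}
Assume (A1), and let $\overline\sigma>0$ bound $|a|$ on $A$ and $|b+\gamma|$ on $\Gamma$. For the $M$-point Gau\ss--Hermite rule, every $U\in\cU_{1/2}$ and every $x>0$,
\[
-20\,\overline\sigma^2\frac{hN^{1/M}}M\le v(x)-V(x)\le G(x)+20\,\overline\sigma^2\frac{hN^{1/M}}M.
\]
\end{prop}

\begin{proof}
A convex combination of two wealth processes is dominated by the wealth process whose control is the wealth-weighted average of the two controls, since $g$ is concave. Hence $v(t,\cdot)$ is concave. In the same way, $\widetilde v(t,\cdot)$ is convex.

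Put $f(t,z)=v(t,e^z)$. This is a supremum of averages of translates of $u$, so $0\le f_z\le\frac32$ and $f_{zz}\ge-\frac34$. Concavity gives $f_{zz}\le f_z$. Thus $|f_{zz}|\le\frac32$ in the sense of distributions.

Let $\varrho$ be the probability density proportional to $s^{-4}\sin^4(\Omega s/4)$. It is even, has variance $12/\Omega^2$, and its Fourier transform is supported in $[-\Omega,\Omega]$. For $f^\Omega=f*\varrho$, Taylor's formula and Bernstein's inequality give
\[
|f^\Omega-f|\le9\,\Omega^{-2},\qquad |\partial_z^{2M}f^\Omega|\le\tfrac32\,\Omega^{2M-2}.
\]
Dynamic programming and translation invariance give
\[
f^\Omega(t,z)\ge\E f^\Omega\big(t+h,z+m(a)h+a\sqrt hZ\big)\qquad\text{for all }a\in A.
\]
Choose $\Omega$ so that $\overline\sigma^2h\Omega^2=MN^{-1/M}$. By \eqref{eq:GH} and $M!/(2M)!\le M^{-M}$, replacing $Z$ by $\zeta$ changes the right-hand side by at most $\frac32\Omega^{-2}/N$. Summing over the $N$ steps, we obtain $V\le v+20\,\Omega^{-2}$.

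For the dual problem, at conjugate points we have $\widetilde u'=u'$ and $\widetilde u''=u''/R$, so $|\widetilde u''|\le\frac32$. Hence $\widetilde f(t,w)=\widetilde v(t,e^{-w})$ satisfies $0\le\widetilde f_w\le\frac32$ and $\widetilde f_{ww}\le\frac32$. Convexity gives $\widetilde f_{ww}\ge-\widetilde f_w$. The argument above, with the inequalities reversed, yields $\widetilde v\le\widetilde V+20\,\Omega^{-2}$. We conclude by \eqref{eq:weak}.
\end{proof}

\section{Lower bounds for duality-based error estimates}\label{sec:lower}

\subsection{An order barrier for every rule}
We first show that no choice of nodes and weights gives an order greater than one. Besides exact time stepping, we allow the increment of $\log\widehat X$ to be any function $\Phi_h(a,\zeta)$ such that, uniformly over $a\in A$ and the nodes $\xi$,
\begin{equation}\label{eq:stepping}
\Phi_h(a,\xi)=a\sqrt h\,\xi+o(\sqrt h),\qquad \E\Phi_h(a,\zeta)=m(a)h+o(h^2).
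\end{equation}
The second condition is weak order greater than one, tested on the logarithm only.

\begin{teo}\label{thm:every}
There is an absolute constant $c>0$ with the following property. For every $M$-point rule there is $\beta\in(0,\frac12)$ such that, in the market
\[
b=3,\qquad A=[0,1+\beta],\qquad g(a)=-2(a-1+\beta)_+,
\]
for every $h=T/N\le1$ some $U\in\cU_{1/2}$ satisfies
\[
V(1)-v(1)\ge c\,h/M^3.
\]
For any time stepping that satisfies \eqref{eq:stepping}, the same holds with $c/2$ for all sufficiently large $N$.
\end{teo}

The proof needs a frequency at which the rule differs markedly from the Gaussian law. We find it by a mean-square argument of the kind used for power sums.

\begin{lem}\label{lem:freq}
For every $M$-point rule there is $\omega>0$ with
\[
\omega|\varphi'(\omega)|>24\qquad\text{and}\qquad|\varphi'(\omega)|^2\ge\omega^2(300M)^{-3}.
\]
\end{lem}

\begin{proof}
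Put $\ell=1/(300M)$, $\Lambda(s)=\ell^{-1}(1-|s|/\ell)_+$ and $H(s)=\E[\zeta\Lambda(s-\zeta)]$. If a node with $|\xi_j|\ge\frac14$ contributes to $H(s)$, then all contributing nodes have the same sign. Therefore
\[
\int H^2\ge\frac2{3\ell}\sum_{|\xi_j|\ge1/4}\lambda_j^2\xi_j^2\ge\frac2{3\ell M}\Big(\E|\zeta|-\frac14\Big)^2\ge20.
\]
Suppose that the lemma fails. Since $|\varphi'|$ is even and at most $1$, we then have $|\varphi'(\omega)|^2\le\min\{1,24^2/\omega^2\}+\ell^3\omega^2$ on $\R$. Plancherel's theorem gives
\[
\int H^2=\frac1{2\pi}\int|\varphi'|^2|\widehat\Lambda|^2\le\frac{96}{2\pi}+\ell^3\int(\Lambda')^2=\frac{96}{2\pi}+2<20,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Take $\omega$ from Lemma \ref{lem:freq}, so that $\omega>24$. Set
\[
D=|\varphi'(\omega)|,\qquad\eta=\tfrac18,\qquad\beta=\frac{\eta D}{2\omega},\qquad\epsilon=\frac{\sqrt h}\omega.
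\]
For $\vartheta\in[0,2\pi]$, let $u(z)=z+\eta\epsilon^2\cos(z/\epsilon+\vartheta)$. By Lemma \ref{lem:pert}, $U\in\cU_{1/2}$. In this market
\[
m(a)=m(1)-\tfrac12(a-1)^2-2(1-\beta-a)_+.
\]
We bound $v(1)$ from above and $V(1)$ from below, on average over $\vartheta$.

\emph{The continuous problem.} With $E=e^{-(T-t)/(2\epsilon^2)}$ and $\psi=(z+m(1)(T-t))/\epsilon+\vartheta$, define
\[
f(t,z)=z+m(1)(T-t)+\eta\epsilon^2\big(E\cos\psi+3\beta(1-E)\big).
\]
Then $f(T,\cdot)=u$ and $f_z\ge\frac12$, and
\[
f_t+m(a)f_z+\tfrac12a^2f_{zz}=(m(a)-m(1))f_z+\tfrac12\eta E\big((1-a^2)\cos\psi-3\beta\big).
\]
On $A$ we have $|1-a^2|\le3\beta+3(1-\beta-a)_+$. The right-hand side is therefore at most $(\frac32\eta-1)(1-\beta-a)_+\le0$. It\^o's formula gives $v(1)\le f(0,0)$. Since $\omega D>24$, the average of $f(0,0)$ over $\vartheta$ is at most
\begin{equation}\label{eq:contavg}
m(1)T+3\eta\beta\epsilon^2\le m(1)T+\frac{\eta^2hD^2}{16\omega^2}.
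\end{equation}

\emph{The discrete problem.} The function $d(\psi)=-\E[\zeta\sin(\psi+\omega\zeta)]$ is a sinusoid of amplitude $D$. Use $a_n=1$ for $n<N-1$. In the last step use $a_{N-1}=1+p$, where now
\[
\psi=\frac{\log\widehat X_{N-1}+m(1)h}\epsilon+\vartheta,\qquad p=\frac{\eta\,d(\psi)}{2\omega}\in[-\beta,\beta].
\]
The final argument of the cosine is $\psi+\omega\zeta_{N-1}+\omega p\zeta_{N-1}-hp^2/(2\epsilon)$. Given the past, the expectation of the cosine is at least
\[
\E\cos(\psi+\omega\zeta)+\omega p\,d(\psi)-\tfrac12\omega^2p^2-\frac{hp^2}{2\epsilon}.
\]
Hence the conditional expected utility is at least
\[
\log\widehat X_{N-1}+m(1)h+\eta\epsilon^2\,\E\cos(\psi+\omega\zeta)+h\Big(\frac{\eta\,p\,d(\psi)}\omega-p^2\Big).
\]
The last term equals $\eta^2h\,d(\psi)^2/(4\omega^2)$. When $\vartheta$ is uniform, $\psi$ is uniform modulo $2\pi$ for each value of $\widehat X_{N-1}$. The averaged expected utility is thus at least $m(1)T+\eta^2hD^2/(8\omega^2)$. Comparing with \eqref{eq:contavg}, we find $\vartheta$ for which
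\[
V(1)-v(1)\ge\frac{\eta^2hD^2}{16\omega^2}\ge\frac{\eta^2h}{16\,(300M)^3}.
\]

Under \eqref{eq:stepping}, use the same feedback. The mean of $\log\widehat X_N$ differs from $m(1)T-\frac12h\,\E p^2$ by $o(h)$. The final argument of the cosine differs from the expression above by $o(\sqrt h)/\epsilon=o(1)$, which contributes $o(h)$. The averaging is unchanged, so the bound holds up to $o(h)$.
\end{proof}

\subsection{The gap does not detect the error}
From here to the end of this section we work in the fixed market
\begin{equation}\label{eq:market}
b=1,\qquad g=0,\qquad A=\Gamma=[-1,1].
\end{equation}
For $0\le p\le1$, the controls $a=1-p$ and $\gamma=-p$ both give volatility $1-p$, and
\begin{equation}\label{eq:sym}
m(1-p)=\tfrac12-\tfrac12p^2,\qquad\widetilde m(-p)=\tfrac12+\tfrac12p^2.
\end{equation}

\begin{teo}\label{thm:gap}
Let $0<\delta\le\frac12$. There are $c_\delta>0$, depending only on $\delta$, and $N_\delta$, depending only on $\delta$ and $T$, such that the following holds in the market \eqref{eq:market}. For every $M$-point rule there is $c>0$ such that, for every $N\ge N_\delta$, there are $U^+,U^-\in\cU_\delta$ with
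\begin{align*}
V(x)&\ge v(x)+ch&&\text{for }U=U^+,\\
V(x)+G(x)\le\widetilde V(1/x)+1&\le v(x)-ch&&\text{for }U=U^-,\\
G(x)&\le\delta ch&&\text{for both},
\end{align*}
for all $x>0$. For the Gau\ss--Hermite rules one can take $c\ge c_\delta/M$.
\end{teo}

In particular, for a fixed $M$-point rule, no estimate $|v-V|\le CG+o(h)$ holds uniformly over $\cU_{1/2}$, however large $C$ is.

We use the profile $F(\psi)=-\cos\psi-\frac14\cos2\psi$. For $f\in\{F,-F\}$, let $f_\tau(\psi)=\E f(\psi+\sqrt\tau Z)$, and write $\langle\cdot\rangle$ for the mean over a period. Define
\[
J(f)=\frac12\int_0^\infty\big\langle(f_\tau'')_+^2\big\rangle\,\dd\tau.
\]

\begin{lem}\label{lem:J}
We have $J(F)+J(-F)=\frac12\langle(F')^2\rangle$ and $J(F)>J(-F)$.
\end{lem}

\begin{proof}
Since $F_\tau''=e^{-\tau/2}\cos\psi+e^{-2\tau}\cos2\psi$, both sides of the identity equal $\frac5{16}$.

For the inequality, let $H(s)=s|s|$ and $S(r,s)=H(s+r)+H(s-r)$. The function $S$ is odd in $s$. For $s>0$ it is strictly increasing in $r\ge0$. The sum of $H(F_\tau'')$ over the four points $\psi+j\pi/2$, $0\le j\le3$, is
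\[
S\big(e^{-\tau/2}|\cos\psi|,\,e^{-2\tau}\cos2\psi\big)-S\big(e^{-\tau/2}|\sin\psi|,\,e^{-2\tau}\cos2\psi\big).
\]
This is positive whenever $\cos2\psi\ne0$, because $\cos2\psi$ has the sign of $|\cos\psi|-|\sin\psi|$. Hence $\langle(F_\tau'')_+^2\rangle>\langle(F_\tau'')_-^2\rangle$ for every $\tau$.
\end{proof}

The next proposition computes both schemes when the sampled phase moves slowly. The sign $s$ records whether it moves with the noise or against it.

\begin{prop}\label{prop:key}
There are absolute constants $\kappa_0,C>0$ such that the following holds. Let $0<\kappa\le\kappa_0$, $N\ge\kappa^{-3}$, $s\in\{1,-1\}$ and $f\in\{F,-F\}$. Let $\zeta$ be any rule, and suppose that $\omega\ge\kappa/2$ satisfies
\begin{equation}\label{eq:alias}
\|e^{i\omega\zeta}-e^{is\kappa\zeta}\|_{L^2}\le\kappa^3,\qquad\epsilon:=\sqrt h/\omega\le1.
\end{equation}
Then, for $u(z)=z+\kappa\epsilon^2f(z/\epsilon)$ and all $x>0$,
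\begin{align*}
V(x)&\ge\log x+T/2+\kappa^2\epsilon^2\big(J(-sf)-C\kappa\big),\\
\widetilde V(1/x)+1&\le\log x+T/2+\kappa^2\epsilon^2\big(J(-sf)+C\kappa\big).
\end{align*}
\end{prop}

\begin{proof}
All constants in this proof are absolute, and $\kappa\le\frac1{12}$. Put $\chi=1-\kappa^2/4$. Since $N\ge\kappa^{-3}$, we have $\chi^N=O(\kappa^2)$.

\emph{Step 1: Fourier estimates.} By \eqref{eq:alias}, $\|e^{il\omega\zeta}-e^{ils\kappa\zeta}\|_{L^2}\le|l|\kappa^3$ for $l\in\Z$. Taylor's formula and $\E|\zeta|^3\le\sqrt3$ give $|\varphi(t)|\le1-t^2/3$ for $|t|\le\frac12$. Hence
\begin{equation}\label{eq:mix}
|\varphi(l\omega)|\le\chi\qquad\text{for }1\le|l|\le1/(2\kappa).
\end{equation}
For $|l|\le2$ we also have
\begin{equation}\label{eq:low}
\varphi(l\omega)=e^{-l^2\kappa^2/2}+O(\kappa^3),\qquad\E[\zeta e^{il\omega\zeta}]=ils\kappa+O(\kappa^2).
\end{equation}

Let $\psi_n=(\log x+T/2)/\epsilon+\omega(\zeta_0+\dots+\zeta_{n-1})$, and define
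\[
D_n=-\E[\zeta_nf'(\psi_N)\mid\zeta_0,\dots,\zeta_{n-1}].
\]
If $\widehat f(l)$ denotes the Fourier coefficients of $f$, then $D_n=d_{N-1-n}(\psi_n)$, where
\[
d_j(\psi)=-\sum_{1\le|l|\le2}il\,\widehat f(l)\,\E[\zeta e^{il\omega\zeta}]\,\varphi(l\omega)^je^{il\psi}.
\]
From \eqref{eq:mix} and \eqref{eq:low},
\begin{equation}\label{eq:dj}
\|d_j\|_{C^2}\le C\kappa\chi^j,\qquad\|d_j+s\kappa f''_{j\kappa^2}\|_\infty\le C\kappa^2(1+j\kappa^2)\chi^j.
\end{equation}
In particular, $|D_n|\le C\kappa$ and $\sum_nD_n^2\le C$ on every path.

\emph{Step 2: averaging the phase.} By \eqref{eq:mix},
\begin{equation}\label{eq:end}
\E f(\psi_N)=O(\kappa^2),\qquad\E f'(\psi_N)^2=\langle(F')^2\rangle+O(\kappa^2).
\end{equation}
We claim that
\begin{equation}\label{eq:energy}
\frac12\,\E\sum_{n<N}(D_n)_\pm^2=J(\mp sf)+O(\kappa).
\end{equation}
The derivative of $(d_j)_\pm^2$ is Lipschitz with constant $C\kappa^2\chi^{2j}$. Its $l$th Fourier coefficient is therefore $O(\kappa^2\chi^{2j}l^{-2})$ for $l\ne0$. Use \eqref{eq:mix} for $|l|\le1/(2\kappa)$, and $|\varphi|\le1$ for the other modes. This gives
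\[
\big|\E(d_j(\psi_n))_\pm^2-\langle(d_j)_\pm^2\rangle\big|\le C\kappa^2\chi^{2j}(\chi^n+\kappa).
\]
The sum of these errors over $j+n=N-1$ is $O(\kappa)$. Next, \eqref{eq:dj} gives
\[
\sum_{j<N}\langle(d_j)_\pm^2\rangle=\kappa^2\sum_{j<N}\big\langle(\mp sf''_{j\kappa^2})_+^2\big\rangle+O(\kappa).
\]
The last sum is a Riemann sum for $2J(\mp sf)$, with mesh $\kappa^2$, over an interval of length at least $1/\kappa$. The integrand and its derivative are $O(e^{-\tau})$. This proves \eqref{eq:energy}.

\emph{Step 3: two strategies.} Let $P_n$ be either $\kappa(D_n)_+$ or $\kappa(D_n)_-$, with the same choice for all $n$. Then $0\le P_n/\omega\le C\kappa\le1$ if $\kappa_0$ is small. Put
\[
S=\sum_nP_n\zeta_n,\qquad Q=\frac12\sum_nP_n^2.
\]
We have $\E S=0$, $Q\le C\kappa^2$ and $\E S^2=2\E Q$. Taylor's formula, \eqref{eq:end} and the definition of $D_n$ give
\begin{equation}\label{eq:taylor}
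\E f(\psi_N-S\pm\epsilon Q)=\E\sum_nP_nD_n+O(\kappa^2).
\end{equation}

In the primal problem take $P_n=\kappa(D_n)_+$ and $a_n=1-P_n/\omega$. By \eqref{eq:sym} and $h=\omega^2\epsilon^2$, we have $\log\widehat X_N=\epsilon(\psi_N-S-\epsilon Q)$. So \eqref{eq:taylor} gives
\[
\E U(\widehat X_N)=\log x+\frac T2+\kappa^2\epsilon^2\Big(\frac12\,\E\sum_n(D_n)_+^2+O(\kappa)\Big).
\]
With \eqref{eq:energy}, this is the first assertion.

In the dual problem take $y=1/x$, $P_n=\kappa(D_n)_-$ and $\gamma_n=-P_n/\omega$. Then $-\log\widehat Y_N=\epsilon(\psi_N-S+\epsilon Q)$. By \eqref{eq:end}, $\E f'(\psi_N-S+\epsilon Q)^2=\langle(F')^2\rangle+O(\kappa)$. Now \eqref{eq:conj} and \eqref{eq:taylor} give
\[
\E\widetilde U(\widehat Y_N)+1\le\log x+\frac T2+\kappa^2\epsilon^2\Big(\frac12\langle(F')^2\rangle-\frac12\,\E\sum_n(D_n)_-^2+O(\kappa)\Big).
\]
By \eqref{eq:energy} and Lemma \ref{lem:J}, the last bracket equals $J(-sf)+O(\kappa)$.
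\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $J_0=J(F)-J(-F)>0$, and let $C$ be as in Proposition \ref{prop:key}. Choose $\kappa\le\kappa_0$ with $3\kappa\le\delta$ and $2C\kappa\le\delta J_0/2$. Let $N\ge\max\{\kappa^{-3},T\}$.

By Dirichlet's theorem on simultaneous approximation, for every integer $K\ge1$ there is an integer $1\le q\le K^M$ such that each $q\xi_j/\pi$ is within $1/K$ of $\Z$. With $K=\lceil2\pi\kappa^{-3}\rceil$ and $\omega_0=2q$, we obtain
\[
\|e^{i\omega_0\zeta}-1\|_{L^2}\le\kappa^3,\qquad2\le\omega_0\le2K^M.
\]
For a Gau\ss--Hermite rule with $M\ge2\kappa^{-6}$, Lemma \ref{lem:period} allows us to take $\omega_0=4\sqrt{M+1/2}$ instead. So for all Gau\ss--Hermite rules, $\omega_0^2/M$ is bounded in terms of $\delta$ alone.

Put $\omega=\omega_0-\kappa\ge1$ and $\epsilon=\sqrt h/\omega$. Define $U^\pm$ by $u(z)=z+\kappa\epsilon^2f(z/\epsilon)$ with $f=\pm F$. By Lemma \ref{lem:pert}, $U^\pm\in\cU_\delta$. Condition \eqref{eq:alias} holds with $s=-1$, so
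\begin{equation}\label{eq:disc}
\begin{aligned}
V(x)&\ge\log x+T/2+\kappa^2\epsilon^2\big(J(f)-C\kappa\big),\\
\widetilde V(1/x)+1&\le\log x+T/2+\kappa^2\epsilon^2\big(J(f)+C\kappa\big).
\end{aligned}
\end{equation}

To evaluate $v$, apply Proposition \ref{prop:key} to the same utility, with the rule $Z$ and $N'=\lceil T/(\kappa\epsilon)^2\rceil\ge N$ steps. The frequency $\omega'=\sqrt{T/N'}/\epsilon$ lies in $[\kappa(1-1/N'),\kappa]$. Hence \eqref{eq:alias} now holds with $s=1$. By \eqref{eq:gauss},
\begin{equation}\label{eq:cont}
\big|v(x)-\log x-T/2-\kappa^2\epsilon^2J(-f)\big|\le C\kappa^3\epsilon^2.
\end{equation}

Set $c=J_0\kappa^2/(2\omega^2)$. Comparing \eqref{eq:disc} with \eqref{eq:cont}, we get $V-v\ge ch$ for $f=F$, and $v(x)-\widetilde V(1/x)-1\ge ch$ for $f=-F$. In both cases \eqref{eq:disc} gives $G\le2C\kappa^3\epsilon^2\le\delta ch$.
\end{proof}

\subsection{The case of Lipschitz utility functions}
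Estimate \eqref{eq:PR} concerns utilities for which $U$ and $\widetilde U$ are both Lipschitz. The truncation used in \cite[Section 4.5]{PR} carries our examples over to that setting.

\begin{cor}\label{cor:lip}
Fix an $M$-point rule and $q>1$, and use \eqref{eq:chains} in the market \eqref{eq:market}. There is no constant $C$ for which either of the inequalities
\[
v(1)-V(1)\ge-CLh^q,\qquad v(1)-V(1)\le G(1)+C\widetilde L(1+I^{2M})h^q
\]
holds for all $N$ and all utilities such that $U$ is $L$-Lipschitz and $\widetilde U$ is $\widetilde L$-Lipschitz. Here $I$ is a minimizer of $\widetilde V(y)+y$.
\end{cor}

\begin{proof}
Let $U$ be one of the utilities $U^\pm$ constructed above, with $\delta=\frac12$. Let $\rho=h^{-\theta}$, where $0<\theta<q-1$. Define $U_\rho$ to equal $U$ on $[1/\rho,\rho]$, its tangent at $1/\rho$ on $[0,1/\rho]$, and $U(\rho)$ on $[\rho,\infty)$. Then $L\le2\rho$ and $\widetilde L\le\rho$. Both $|U_\rho|$ and $|\widetilde U_\rho|$ are at most $\log\rho+C$, and $\widetilde U_\rho=\widetilde U$ on $[2/\rho,\rho/2]$.

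Starting from $1$, the variables $|\log X_T|$, $|\log\widehat X_N|$ and $|\log\widehat Y_N|$ have exponential moments of every order, uniformly in $N$ and in the controls. Also $|u(z)|+|\widetilde u(z)|\le C(1+|z|)$. So truncation changes $v(1)$, $V(1)$ and $\widetilde V(1)$ by $O(\rho^{-j})$ for every $j$, hence by $o(h)$.

The discrepancies in Theorem \ref{thm:gap} therefore remain at least $ch/2$ for large $N$. Finally, $U_\rho(0)+I\le\widetilde V(1)+1$ gives $I=O(\log\rho)$. Both proposed remainders are thus $o(h)$, a contradiction.
\end{proof}

\section{The Merton problem}\label{sec:merton}

Under (A2) the dual chain is uncontrolled. An oscillation can then affect it only by staying in resonance for all $N$ steps, and the order is determined by the arithmetic of the nodes.

\begin{teo}\label{thm:merton}
Assume (A2), use the $M$-point Gau\ss--Hermite rule, and let $k=\lfloor M/2\rfloor$.
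\begin{enumerate}
\item[(i)] For every $\theta>0$ there is $C=C(M,b,T,\theta)$ such that, for all $U\in\mathcal L$, $N\ge2$ and $x>0$,
\[
|v(x)-V(x)-G(x)|\le Ch^{k-\theta}.
\]
In particular, $v(x)-V(x)\ge-Ch^{k-\theta}$.
\item[(ii)] There is $c=c(M,b,T)>0$ such that, for all large $N$, some $U\in\cU_{1/2}$ satisfies $V(1)-v(1)\ge ch^k$, and another satisfies $v(1)-V(1)-G(1)\ge ch^k$.
\end{enumerate}
\end{teo}

\begin{proof}
By rescaling time and the control, and by the symmetry of $\zeta$, we may take $b=1$. Let $\xi_1<\dots<\xi_k$ be the positive nodes, and put $\alpha_j=\xi_j/\xi_1$. For an integer $q$, write $\|q\alpha\|=\max_j\operatorname{dist}(q\alpha_j,\Z)$.

(i) In this complete market, $v(x)=\inf_{y>0}\{\widetilde v(y)+xy\}$. For smooth strictly concave utilities that satisfy the Inada conditions, this is \cite[Theorem 2.0]{KS}. Every $U\in\mathcal L$ is a uniform limit of such utilities: mollify $u$ and add a small multiple of $\sqrt x/(1+\sqrt x)$. Since $G\ge0$, it remains to bound $|\widetilde V-\widetilde v|$ uniformly.

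For $U\in\mathcal L$ we have $0\le\widetilde u'\le2$. Convexity of $\widetilde U$ gives $\widetilde u''+\widetilde u'\ge0$. Thus the measure $\widetilde u''$ has total variation at most $6$ on each unit interval. Put $S=\sqrt h\sum_n\zeta_n$ and
\[
\Delta(s)=\E(S-s)_+-\E(B_T-s)_+.
\]
Since $S$ and $B_T$ have the same mean,
\[
\widetilde V(y)-\widetilde v(y)=\int\Delta(w+\log y-T/2)\,\widetilde u''(\dd w).
\]
Moreover, $|\Delta(s)|\le Ce^{-|s|}$, because $\E e^{\pm S}\le e^{T/2}$. Splitting at $|s|=k\log N$, we get
\[
|\widetilde V-\widetilde v|\le C\|\Delta\|_\infty\log N+CN^{-k}.
\]
By Fourier inversion,
\begin{equation}\label{eq:fourier}
\|\Delta\|_\infty\le\frac{\sqrt h}\pi\int_0^\infty\big|\varphi(t)^N-e^{-Nt^2/2}\big|\,\frac{\dd t}{t^2}.
\end{equation}

Write $t=\pi(q+r)/\xi_1$, with an integer $q\ge0$ and $|r|\le\frac12$. We have $1-|\cos\pi s|\ge4\operatorname{dist}(s,\Z)^2$. Applying this to each node gives
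\[
|\varphi(t)|\le\exp\big(-c(r^2+\|q\alpha\|^2)\big).
\]
On the interval with $q=0$, \eqref{eq:GH} bounds the numerator in \eqref{eq:fourier} by $Nt^{2M}e^{-c(N-1)t^2}$. This interval contributes $O(N^{1-M})$, and $M-1\ge k$. On the other intervals the Gaussian term is exponentially small, and $\varphi^N$ contributes at most
\begin{equation}\label{eq:sum}
\frac CN\sum_{q\ge1}q^{-2}e^{-cN\|q\alpha\|^2}.
\end{equation}
This settles the case $k=1$.

Let $k\ge2$. By Lemma \ref{lem:indep}, the real algebraic numbers $1,\alpha_2,\dots,\alpha_k$ are linearly independent over $\Q$. For such numbers, Schmidt's theorem \cite{Sch} states that for every $\theta'>0$ there is $c>0$ with
\[
\|q\alpha\|\ge c\,q^{-1/(k-1)-\theta'}\qquad\text{for all }q\ge1.
\]
Put $\sigma=N^{-1/2}\log N$. The terms of \eqref{eq:sum} with $\|q\alpha\|>\sigma$ sum to $O(N^{-k})$. Consider the remaining values of $q$, together with $0$. The difference $q'$ of any two of them satisfies $\|q'\alpha\|\le2\sigma$. If $\theta'$ is small, they are therefore at least $q_*=cN^{(k-1)/2-\theta/4}$ apart. So \eqref{eq:sum} is at most $CN^{-1}q_*^{-2}+CN^{-k}=O(N^{-k+\theta/2})$, which proves (i).

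(ii) Let $K=\lceil2\pi\sqrt N\rceil$. Dirichlet's theorem gives $1\le q\le K^{k-1}$ with $\|q\alpha\|\le1/K$. For $\omega=2\pi q/\xi_1$ we have $\varphi(\omega)\ge1-1/(2N)$, so $\varphi(\omega)^N\ge\frac12$. Put $\epsilon=\sqrt h/\omega$, so that $ch^k\le\epsilon^2\le Ch$. Consider
\[
u(z)=z\pm\eta\epsilon^2\cos\big((z-T/2)/\epsilon\big).
\]
The constant controls $a=1$ and $\gamma=0$, together with \eqref{eq:conj} and \eqref{eq:weak}, give
\begin{align*}
V(1)&\ge T/2\pm\eta\epsilon^2\varphi(\omega)^N,\\
V(1)+G(1)&\le T/2\pm\eta\epsilon^2\varphi(\omega)^N+C\eta^2\epsilon^2,\\
|v(1)-T/2|&\le\eta\epsilon^2e^{-T/(2\epsilon^2)}+C\eta^2\epsilon^2,
\end{align*}
with an absolute $C$. Fix $\eta$ small and take $N$ large. The two signs give the two assertions, each with margin $\eta\epsilon^2/4$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

With exact time stepping, additional Gau\ss--Hermite nodes raise the order of the remainder without limit in the Merton market. Under the leverage bound \eqref{eq:market}, the supremum of the attainable orders over all fixed $M$ is exactly one. For $M\ge\log N$, our two bounds on $\mathcal E$ in that market agree up to a constant. Hence a remainder $O(h^q)$ with $q>1$ requires a number of nodes of order $h^{1-q}$, and this many suffice. By Theorem \ref{thm:every}, any rule needs at least order $h^{(1-q)/3}$ nodes to achieve the same accuracy uniformly over the markets considered there.

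We have not determined the best power of $M$ over all rules, which lies between $M^{-3}$ and $M^{-1}$ for $M\ge\log N$. For fixed $M$, our constrained bounds differ by the factor $h^{-1/M}$. The constant in Theorem \ref{thm:merton}(i) is ineffective in general, because it comes from Schmidt's theorem. Finally, our examples act through the last steps before $T$. They leave open what can be gained by smoothing the terminal data or by grading the time mesh.

\appendix
\section{Two properties of the Hermite zeros}\label{app}

\begin{lem}\label{lem:period}
For the $M$-point Gau\ss--Hermite rule and $\mu=\sqrt{M+1/2}$, we have $\E|e^{4i\mu\zeta}-1|^2\le2/M$.
\end{lem}

\begin{proof}
The function $y(x)=\He_M(x)e^{-x^2/4}$ solves $y''+(\mu^2-x^2/4)y=0$. The Pr\"ufer substitution $y=r\sin\vartheta$, $y'=\mu r\cos\vartheta$ gives
\[
\vartheta'=\mu-\frac{x^2}{4\mu}\sin^2\vartheta.
\]
By parity $\vartheta(0)\in\frac\pi2\Z$, and at a node $\xi$ we have $\vartheta(\xi)\in\pi\Z$. Hence $\operatorname{dist}(4\mu\xi,2\pi\Z)\le|\xi|^3/(3\mu)$. Now use $\E\zeta^6\le15$.
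\end{proof}

\begin{lem}\label{lem:indep}
For $M\ge2$, the positive zeros $\xi_1,\dots,\xi_k$ of $\He_M$ are linearly independent over $\Q$.
\end{lem}

\begin{proof}
The case $k=1$ is trivial. For $M=4$, the ratio $\xi_2^2/\xi_1^2=5+2\sqrt6$ is irrational. Let $M\ge5$.

The numbers $\xi_j^2/2$ are the zeros of the Laguerre polynomial $L_k^{(-1/2)}$ or $L_k^{(1/2)}$. Both polynomials have Galois group $S_k$ over $\Q$. This is due to Schur \cite{Schur} for large $k$; see \cite{Lai} for all $k$. So the Galois group of $\He_M$ acts by signed permutations of the $\xi_j$ and induces every permutation of their squares.

It suffices to find an element that negates exactly $\ell$ of the $\xi_j$ and fixes the others, for some $0<\ell<k$. Indeed, its conjugates then do the same for every set of $\ell$ indices. A rational relation $\sum_jc_j\xi_j=0$ would give $\sum_{j\in S}c_j\xi_j=0$ for every such set $S$. All the $c_j\xi_j$ would be equal, and hence zero.

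For $M=6$ we have
\[
\He_6(x)\equiv(x-6)(x+6)(x^4-5x^2+8)\pmod{13}.
\]
The quartic is irreducible, since neither $5^2-4\cdot8$ nor $8$ is a square modulo $13$. The square of a Frobenius element at $13$ is the required element.

For $M\ne6$ there is an odd prime $p$ with $M/2<p\le M-2$. Take $p=3$ for $M=5$ and $p=5$ for $M=7$. For $M\ge8$, Bertrand's postulate gives a prime with $k<p<2k-2$. Put $r=M-p$, so that $2\le r<p$. From $\He_p\equiv x^p$ and $\He_{n+1}=x\He_n-n\He_{n-1}$ we get
\[
\He_M\equiv x^p\He_r\pmod p.
\]
The same recurrence and $\He_r'=r\He_{r-1}$ show that $\He_r$ is separable modulo $p$.

Let $P(x)=\He_M(x)/x^{M-2k}$. This polynomial is even. Its constant term is $\pm(M-1)!!$ or $\pm M!!$, which is divisible by $p$ exactly once. Modulo $p$ we have $P\equiv x^eP_0$, where $e=p+1$ for even $M$ and $e=p-1$ for odd $M$. Here $P_0$ is separable and nonconstant, and $P_0(0)\ne0$.

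Hensel's lemma gives $P=P_1P_2$ over the $p$-adic integers, where $P_1$ is an even Eisenstein polynomial of degree $e$. The factor $P_2$ splits over the maximal unramified extension $K$ of $\Q_p$. Since $p\nmid e$, a root $\xi$ of $P_1$ generates a tamely ramified, and hence cyclic, extension of $K$ of degree $e$. The automorphism that sends $\xi$ to $-\xi$ commutes with all the others, so it negates every root of $P_1$. It fixes the roots of $P_2$. This is the required element, with $\ell=e/2$.
\end{proof}

\end{document}
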